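# Adaptivity to Noise Parameters and to Corrupted Labels in Nonparametric Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the main theorem of Locatelli, Carpentier and Kpotufe (2017) on active classification with an $\alpha$-Hölder regression function and margin exponent $\beta$. Our guarantee holds against an adversary who watches the learner and flips an unknown fraction $\zeta$ of its $n$ labels.

- We show that the minimax excess risk is, up to logarithmic factors,
$$n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\gamma}}+\zeta^{\,1+\frac{\alpha\beta}{\alpha+d-\gamma}}.$$
Here $\gamma=\min\{\alpha\beta,\max(1,\beta)\}\le d$ under strong density, and $\gamma=0$ for unrestricted marginals. For $\beta>0$, corruption therefore costs polynomially less than $\zeta$.
- One strategy attains these rates from the budget, a confidence level and the marginal distribution alone. It needs no information on the smoothness, the margin or the amount of corruption.

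## 1 Introduction

An active learner gains over a passive one by spending its labels on a small part of the feature space. This looks like a liability when some labels are false: a few wrong answers can close a region for good, or draw the budget to the wrong place. We show that in nonparametric classification the gains survive, and that interaction even reduces the damage done by false labels.

Following Audibert and Tsybakov (2007) and Minsker (2012), we describe a problem on $[0,1]^d$ by the smoothness $\alpha$ of its regression function and by a margin exponent $\beta$. Locatelli, Carpentier and Kpotufe (2017), henceforth LCK, gave a strategy that adapts to both. Up to logarithms, its excess risk is
$$n^{-\alpha(\beta+1)/(2\alpha+[d-(\alpha\wedge1)\beta]_+)}\tag{1}$$
under a strong density assumption, and $n^{-\alpha(\beta+1)/(2\alpha+d)}$ without it.

Their analysis needs every label to be genuine. For instance, if $\alpha=1$ and all true labels are equal, their subroutine commits on the whole cube after $O(\log(1/\delta))$ requests, where $\delta$ is the confidence parameter. That many flips make it wrong everywhere. Their aggregation over smoothness levels never revises a label, so it cannot repair such mistakes. Corruption also makes adaptation harder: a small feature in the data may be a real feature of a rough function, or a forgery planted on a smooth one.

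**Statistical results.** We let an adversary flip any $\zeta n$ of the requested labels, each after seeing it.

- We determine the minimax rate jointly in $n$ and $\zeta$, up to logarithms, for both classes of LCK. The corruption term is $\zeta^\nu$, with $\nu>1$ whenever $\beta>0$. Passive learners lose at least a multiple of $\zeta$ when $\alpha\beta\le d$. For example, with $d=2$, $\alpha=\beta=1$ and strong density, the active rate is $n^{-2/3}+\zeta^{3/2}$. Thus $n^{5/9}$ flips leave the exponent unchanged.
- At $\zeta=0$ we recover the bounds of LCK, with the same logarithmic factor. The exception is strong density with $\alpha>1$ and $0<\beta<1$, where our exponent is strictly better than (1).
- Under a hard margin, we find how many labels are needed, and how many flips can be tolerated, for exact recovery of the Bayes classifier.

**Algorithmic results.** Our subroutine divides half of its labels evenly among the undecided cells, and the other half in proportion to their undecided mass. The first half prevents any damage where the margin is large. The second limits the damage elsewhere. To adapt, we let the outputs of different runs challenge one another on the sets where they disagree. A forged feature then attracts more requests than the adversary can afford to falsify.

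**Paper outline.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the adaptive strategy and the main theorems. Section 5 describes the subroutine. All proofs are in Appendix A.

## 2 Related Work in Active Learning

**Parametric settings.** For VC classes, rates under margin conditions are given by Hanneke (2011) and by Hanneke and Yang (2015). Chen, Du and Jamieson (2021) study streaming active learning of a fixed hypothesis class with an unknown amount of label corruption. Comparing two classifiers by sampling their disagreement set is a standard device (Balcan, Hanneke and Vaughan, 2010; Hanneke, 2012). We borrow it, and add an ordering of the comparisons that copes with unknown $\zeta$.

**Nonparametric settings.** Castro and Nowak (2008) treat smooth decision boundaries. For smooth regression functions, Minsker (2012) proved the lower bound $n^{-\alpha(\beta+1)/(2\alpha+d-\alpha\beta)}$ and conjectured the rate (1) for $\alpha>1$. LCK, the work closest to ours, attained (1) and proved it optimal at $\beta=1$. They also settled the unrestricted case. Our subroutine keeps their scheme of refining undecided dyadic cells.

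Later papers consider smoothness relative to the marginal (Ndjia Njike and Siebert, 2021), abstention (Shekhar, Ghavamzadeh and Javidi, 2019), and non-unique Bayes classifiers (Kpotufe, Yuan and Zhao, 2022). All of them assume uncorrupted labels.

Corruption budgets are familiar in bandit problems (Lykouris, Mirrokni and Paes Leme, 2018), including Lipschitz bandits (Kang, Hsieh and Lee, 2023). They also appear in passive nonparametric regression (Zhao and Wan, 2024). We know of no earlier minimax rates for nonparametric active classification in this model.

## 3 Preliminaries

### 3.1 The active learning setting

Let $X\in[0,1]^d$ have law $\mu$. We code labels as $Y\in\{-1,1\}$ and write $\eta(x)=\mathbb E[Y\mid X=x]$. A classifier $f:[0,1]^d\to\{-1,1\}$ has excess risk
$$\mathcal E(f)=\int_{\{f\eta<0\}}|\eta|\,d\mu .$$
As in Minsker (2012), the learner knows $\mu$, which models free unlabeled data. Proposition 2 gives the rates without this knowledge.

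**Active sampling with corruption.** There are at most $n$ rounds. In each round the learner chooses a point $x\in[0,1]^d$, possibly one it has used before. A fresh *clean* label with mean $\eta(x)$ is drawn. An adversary then decides whether to flip it, and the learner sees only the result.

The adversary knows the problem, the strategy, the whole past, the point $x$ and its clean label. It is a *$\zeta$-adversary* if it never flips more than $\zeta n$ labels in total. Risk is always measured under the clean distribution.

### 3.2 Assumptions and Definitions

Let $G_j$ be the partition of $[0,1]^d$ into dyadic cells of side $2^{-j}$, each containing its lower corner. Let $\mathcal X$ be the set of points all of whose dyadic cells have positive mass, so that $\mu(\mathcal X)=1$. Distances are in the sup norm.

**Assumption 1 (Strong density).** Every $Q\in G_j$, $j\ge0$, has $\mu(Q)=0$ or $\mu(Q)\ge c_12^{-jd}$.

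**Assumption 2 (Hölder smoothness).** Let $k_\alpha=\lceil\alpha\rceil-1$. The partial derivatives of $\eta$ of orders $1,\dots,k_\alpha$ exist and are bounded by $\lambda$. Moreover, $|\partial^s\eta(x)-\partial^s\eta(y)|\le\lambda|x-y|^{\alpha-k_\alpha}$ whenever $|s|=k_\alpha$.

**Assumption 3 (Margin condition).** We have $\mu(|\eta|\le t)\le c_3t^\beta$ for all $t>0$, and $\mu(|\eta|<\Delta_0)=0$.

For $\alpha>0$, $\beta\ge0$ and $\Delta_0\in[0,1]$, let $\mathcal P(\alpha,\beta,\Delta_0)$ be the class of problems satisfying Assumptions 2 and 3. Let $\mathcal P^*(\alpha,\beta,\Delta_0)$ be the subclass that also satisfies Assumption 1. After recoding labels and adjusting constants, these contain the corresponding classes of LCK.

**Definition 1 (Exponents).** Put $\gamma=\min\{\alpha\beta,\max(1,\beta)\}$ for $\mathcal P^*$, and $\gamma=0$ for $\mathcal P$. In both cases let
$$\rho=\frac{[d-\gamma]_+}{\alpha},\qquad \nu=1+\frac{\beta}{1+\rho}.$$
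Put $\kappa=k_\alpha$ for $\mathcal P^*$ with $\alpha>1$ and $0<\beta<1$, and $\kappa=0$ otherwise.

Constants $c,C>0$, and those implied by $\asymp$, depend only on $d,\alpha,\beta,\lambda,c_1,c_3$. They may change from line to line. We use the weights $w_i=i^{-3/2}/3$, whose sum over $i\ge1$ is less than $1$.

## 4 Adaptive Results

The Subroutine of Section 5 takes a budget, a polynomial degree $q$ and a guess $a$ of the smoothness. We enumerate the pairs $(q,a)$ as follows. List the dyadic rationals of $(0,1]$ by increasing denominator:
$$v_0,v_1,v_2,v_3,\ldots=1,\tfrac12,\tfrac14,\tfrac34,\ldots$$
Write each integer $i\ge1$ as $i=2^{q_i-1}(2u+1)$, and set $a_i=q_iv_u$.

> **Algorithm 1: Adapting to unknown smoothness and corruption**
>
> **Input:** $n$, $\delta$.
>
> **Initialization:** $f\equiv1$, and $m_i=\lfloor w_in/2\rfloor$ for $i\ge1$.
>
> For each $i$ with $m_i\ge1$, in *decreasing* order of $i$:
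>
> 1. Run the Subroutine with $(m_i,q_i,a_i)$ to obtain a challenger $f_i$. If $\mu(f_i\ne f)=0$, go to the next index.
> 2. Draw $m_i$ independent points from $\mu(\cdot\mid f_i\ne f)$ and request their labels. Let $S_i$ be the average of $f_i(x)$ times the reported label.
> 3. If $S_i>\theta_i:=\sqrt{2\log(4/(w_i\delta))/m_i}$, replace $f$ by $f_i$.
>
> **Output:** $\hat f_n=f$.

The algorithm requests at most $2\sum_i m_i\le n$ labels. The adversary may control the early, cheap comparisons completely. Once a good challenger has appeared, however, every remaining comparison has at least as large a budget as that challenger's own.

### 4.1 Main Results

The first statement uses only Assumption 3 and holds for any Subroutine.

**Proposition 1 (Robustness of aggregation).** Against any $\zeta$-adversary, the following holds with probability at least $1-\delta/2$. For every $i$ with $m_i\ge1$,
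$$\mathcal E(\hat f_n)^{\frac1{1+\beta}}\le\mathcal E(f_i)^{\frac1{1+\beta}}+(c_3+2)R_i,\qquad R_i:=2\theta_i+\frac{2\zeta n}{m_i}.$$
Moreover, if $\mathcal E(f_i)=0$ and $R_i<\Delta_0$, then $\mathcal E(\hat f_n)=0$.

#### 4.1.1 Adaptive Rates for $\mathcal P^*(\alpha,\beta,\Delta_0)$

**Theorem 1 (Adaptive upper bounds).** Let $n\ge3$, $\delta\in(0,1/2]$ and $\zeta\in[0,1]$. Run Algorithm 1 on a problem in $\mathcal P^*(\alpha,\beta,\Delta_0)$ against any $\zeta$-adversary. Each of the following holds with probability at least $1-\delta$.

- For every $\Delta_0\ge0$,
$$\mathcal E(\hat f_n)\le C\left(\frac{\log^{3+\kappa}(n)\log(n/\delta)}{n}\right)^{\frac{\alpha(\beta+1)}{2\alpha+[d-\gamma]_+}}+C\Big(\zeta\log^{4+\kappa}\frac e\zeta\Big)^{1+\frac{\alpha\beta}{\alpha+[d-\gamma]_+}},$$
where the second term is $0$ at $\zeta=0$.
- If $\Delta_0>0$, then $\mathcal E(\hat f_n)=0$ provided that
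$$n\ge C\Delta_0^{-(2+\rho)}\log^{3+\kappa}\Big(\frac e{\Delta_0}\Big)\log\Big(\frac e{\Delta_0\delta}\Big)\quad\text{and}\quad\zeta\le\frac{\Delta_0^{1+\rho}}{C\log^{3+\kappa}(e/\Delta_0)}.$$

The two exponents in the first bound are $(1+\beta)/(2+\rho)$ and $\nu$. None of the polynomial exponents in the theorem can be improved.

**Theorem 2 (Lower bounds).** Let $\gamma\le d$. Suppose that $\lambda,c_3$ are large enough and $c_1$ is small enough, in terms of $d,\alpha,\beta$. Let $n\ge1$ and $\zeta\in[0,1]$. Consider any strategy with budget $n$, even one that knows $\zeta$ and all parameters.

- For some problem in $\mathcal P^*(\alpha,\beta,0)$ and some $\zeta$-adversary, with probability at least $1/7$,
$$\mathcal E(\hat f_n)\ge c\big(n^{-(1+\beta)/(2+\rho)}+\zeta^\nu\big).$$
- Let $0<\Delta_0\le c$, and suppose that $n\le c\Delta_0^{-(2+\rho)}$ or $\zeta\ge\Delta_0^{1+\rho}/c$. Then for some problem in $\mathcal P^*(\alpha,\beta,\Delta_0)$ and some $\zeta$-adversary, $\mathcal E(\hat f_n)>0$ with probability at least $1/7$.

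**Remark 1.** The excluded case $\gamma>d$ is degenerate. Inequality (6) below then forces $|\eta|\ge c$ on $\mathcal X$, so the second part of Theorem 1 gives exact recovery.

**Remark 2.** For $\zeta=0$ and $\alpha>1$, the rate (1) is optimal over $\mathcal P^*$ when $1\le\beta\le d$, and is not optimal when $0<\beta<1$. Our lower bounds use marginals with atoms. Assumption 1 allows these, but Minsker's two-sided density condition does not.

#### 4.1.2 Adaptive Rates for $\mathcal P(\alpha,\beta,\Delta_0)$

**Theorem 3 (Upper and lower bounds).** Theorems 1 and 2 hold with $\mathcal P$ in place of $\mathcal P^*$, for the same algorithm, with $\gamma=\kappa=0$ and $\rho=d/\alpha$. In particular, the minimax rate over $\mathcal P(\alpha,\beta,0)$ is, up to logarithms,
$$n^{-\alpha(\beta+1)/(2\alpha+d)}+\zeta^{1+\alpha\beta/(\alpha+d)}.$$

### 4.2 General Remarks

**The role of the marginal.** Call a strategy *blind* if it depends on $\mu$ only through $\mathcal X$. The strategy of LCK is blind. (Their count of active cells under strong density presumes that cells of mass zero are not explored.) We can also determine the rate in this more restrictive model.

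**Proposition 2 (Blind strategies).** There is a blind strategy, with input $n$ only, that satisfies the following on either class. Against any $\zeta$-adversary, with probability at least $1-\delta$,
$$\mathcal E(\hat f_n)\le C\log^C(n/\delta)\Big(n^{-\frac{1+\beta}{2+\rho}}+\zeta^{\frac{1+\beta}{1+\rho}}\Big).$$
For $\mathcal P$ it need not know $\mathcal X$. Conversely, take $\Delta_0=0$ and the conditions of the lower bounds above. Then every blind strategy, for some problem and $\zeta$-adversary, loses at least $c$ times the sum in parentheses with probability at least $1/7$.

Knowing the masses is thus irrelevant to the clean exponent, but it improves the corruption exponent whenever $\rho>0$.

**The role of interaction.** A strategy is *passive* if its query points are independent draws from $\mu$.

**Proposition 3 (Passive strategies).** Consider $\mathcal P(\alpha,\beta,0)$, or $\mathcal P^*(\alpha,\beta,0)$ with $\alpha\beta\le d$, with constants as in Theorem 2. For every passive strategy, some problem and some $\zeta$-adversary give $\mathcal E(\hat f_n)\ge c\zeta$ with probability at least $1/4$.

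## 5 Non-Adaptive Subroutine

### 5.1 Description of the Subroutine

We estimate $\eta$ on a cell by polynomial interpolation. Since $\mathcal X$ may be irregular, we choose nodes by the classical determinant argument, known in learning theory through barycentric spanners (Awerbuch and Kleinberg, 2008). Put $D=(q+1)^d$.

**Lemma 1.** Every nonempty $B\subset[0,1]^d$ contains at most $D$ nodes $y$, with associated polynomials $\ell_y$, such that on $B$ we have $|\ell_y|\le2$, and $\pi=\sum_y\pi(y)\ell_y$ for every polynomial $\pi$ of degree at most $q$.

Fix such nodes for each nonempty set $Q\cap\mathcal X$, and call them the nodes of $Q$.

> **Algorithm 2: Non-adaptive Subroutine**
>
> **Input:** budget $m$, degree $q$, smoothness guess $a$.
>
> **Initialization:** active set $A_0=\mathcal X$. Put $t_l=2^{-l}$ and $j_l=q+\lceil l/a\rceil$.
>
> For levels $l=1,2,\ldots$:
>
> 1. Let $N_l$ be the number of cells of $G_{j_l}$ that meet $A_{l-1}$. Stop if $\mu(A_{l-1})=0$ or $w_lm<2DN_l$.
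> 2. Give each such cell $Q$ the share
> $$p_Q=\frac1{2N_l}+\frac{\mu(Q\cap A_{l-1})}{2\mu(A_{l-1})}.$$
> Request $r_Q=\lfloor p_Qw_lm/D\rfloor$ labels at each node $y$ of $Q$, and let $\bar Y_y$ be their reported average. On $Q\cap\mathcal X$ set $\hat\eta_l=\sum_y\bar Y_y\ell_y$.
> 3. Give each $x\in A_{l-1}$ with $|\hat\eta_l(x)|>t_l/2$ the label $\operatorname{sign}\hat\eta_l(x)$. The other points of $A_{l-1}$ form $A_l$.
>
> **Output:** the assigned labels, with $+1$ at all unlabeled points.

Level $l$ uses at most $w_lm$ labels, so the budget is respected. The loop ends because $w_l\to0$.

### 5.2 Non-Adaptive Results

Let $q_0$ be the smallest integer $q\ge\alpha$ with $2^{q\alpha}\ge12e^d\lambda(q+1)^d$.

**Theorem 4.** For either class there is a constant $C_0$ with the following property. Let $L\ge1$ be an integer, let $\tau=2^{-L}$, and let $0\le1/a-1/\alpha\le1/L$. Run Algorithm 2 with $(m,q_0,a)$ against an adversary who flips at most $F$ labels, and put $\xi=L^{3/2}F/m$. Suppose that
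$$m\ge C_0L^{3/2+\kappa}\tau^{-(2+\rho)}\log\frac1{\tau\delta}\qquad\text{and}\qquad\xi\le\frac\tau{C_0}.\tag{2}$$
Then, with probability at least $1-\delta/2$, the output $f$ satisfies
$$\mathcal E(f)\le c_3\tau^{1+\beta}+C(L^{1+\kappa}\xi)^\nu .$$
If also $\tau<\Delta_0$ and $L^\kappa\xi\le\tau^{1+\rho}/C_0$, then $\mathcal E(f)=0$ on the same event.

### 5.3 Remarks on Non-Adaptive Procedures

**Where the exponent $\nu$ comes from.** Ignore logarithms, and consider the level with accuracy $t$. About $t^{-\rho}$ cells are active, and the active set has mass at most about $t^\beta$. To falsify a cell, the adversary must flip a fraction $t$ of its labels. The even half of the allocation rules this out unless $t^{1+\rho}\lesssim\zeta$. The proportional half confines the damage to a fraction $\zeta/t$ of the active mass, at a cost of $t$ per unit of mass. The loss is therefore $\zeta t^\beta$, which is at most $\zeta^\nu$ at the levels that can be attacked.

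## Conclusion

The adaptive rates of nonparametric active learning tolerate polynomially many adversarial labels, and we have found the exponent at which they deteriorate beyond that point. We have not determined the optimal logarithmic factors or the dependence on $\lambda$. It also remains to find how many unlabeled points can replace exact knowledge of the marginal.

## Appendix A. Proofs of the theoretical results

### A.1 Proof of Theorem 4

#### A.1.1 Main argument

Write $Z(t)=\{x\in\mathcal X:|\eta(x)|\le t\}$.

**Lemma 2.** For $h=2^{-j}$, at most $C(j+1)^\kappa h^{-\alpha\rho}$ cells of $G_j$ meet $Z(h^\alpha)$.

Let $l\le L$, and apply the lemma with $j=\lfloor(l-1)/\alpha\rfloor$. Then $Z(t_{l-1})\subset Z(2^{-j\alpha})$ and $0\le j_l-j\le q_0+3+1/\alpha$. So, for a constant $C_1$, the number of cells of $G_{j_l}$ that meet $Z(t_{l-1})$ is at most
$$M_l:=C_1L^\kappa t_l^{-\rho}.$$
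Also, each cell of $G_{j_l}$ contains at most $C_2:=2^{d\lceil1+1/\alpha\rceil}$ cells of $G_{j_{l+1}}$.

**Step 1: A favorable event.** At every executed level $p_Qw_lm/D\ge1$, and hence
$$r_Q\ge\frac{p_Qw_lm}{2D}\ge\frac{w_lm}{4DN_l}.\tag{3}$$
Say that an executed level $l\le L$ *fails* if $N_l\le2M_l$ and, at some node $y$, the average of the clean labels differs from $\eta(y)$ by more than $t_l/(16D)$.

The requests of a level are fixed when the level starts. Conditionally on the past, Hoeffding's inequality therefore bounds the probability of failure by
$$4DM_L\exp\Big(-\frac{w_Lm\tau^2}{2^{12}D^3M_L}\Big).$$
By (2), this is at most $\delta/(2L)$ when $C_0$ is large. From now on we work on the event that no level fails.

**Step 2: Accuracy outside spoiled cells.** Call $Q$ *spoiled* at level $l$ if more than $r_Qt_l/32$ of its labels at that level are flipped. Suppose that $N_l\le2M_l$ and that $Q$ is not spoiled. The error of $\hat\eta_l$ on $Q\cap\mathcal X$ has three parts.

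- *Bias.* A Taylor polynomial of degree $k_\alpha\le q_0$ approximates $\eta$ on $Q$ within $e^d\lambda2^{-j_l\alpha}\le t_l/(12D)$. By Lemma 1, interpolating the exact values $\eta(y)$ gives error at most $(2D+1)t_l/(12D)\le t_l/4$.
- *Noise.* The clean averages add at most $2D\cdot t_l/(16D)=t_l/8$.
- *Corruption.* One flip changes $\hat\eta_l$ by at most $4/r_Q$, so the flips add at most $t_l/8$.

Thus $|\hat\eta_l-\eta|\le t_l/2$ on $Q\cap\mathcal X$. Every label assigned in $Q$ at level $l$ is correct, and $A_l\cap Q\subset Z(t_l)$.

**Step 3: Few cells are spoiled.** Let $\mathcal S_l$ be the family of cells spoiled at level $l\le L$, and let $H_l$ be the part of $A_{l-1}$ that they cover. By (3), $\sum_{Q\in\mathcal S_l}p_Q\le64DF/(w_lmt_l)$. Put $\varepsilon_l=384D\xi/t_l$. The two terms of $p_Q$ give
$$|\mathcal S_l|\le\varepsilon_lN_l\qquad\text{and}\qquad\mu(H_l)\le\varepsilon_l\,\mu(A_{l-1}).\tag{4}$$
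By (2), we may assume that $\varepsilon_l\le1/(2^{\beta+1}C_2)$.

**Step 4: The active set stays small.** We show by induction that, for every level $l\le L$ that is reached,
$$N_l\le2M_l\qquad\text{and}\qquad\mu(A_{l-1})\le2c_3t_{l-1}^\beta.\tag{5}$$
This holds for $l=1$ because $A_0=Z(1)$. If it holds at an executed level $l<L$, Step 2 gives $A_l\subset Z(t_l)\cup H_l$. By (4),
$$N_{l+1}\le M_{l+1}+2C_2\varepsilon_lM_l\le2M_{l+1},\qquad\mu(A_l)\le c_3t_l^\beta+2^{\beta+1}\varepsilon_lc_3t_l^\beta\le2c_3t_l^\beta .$$
By (2) and (5), $w_lm\ge2DN_l$. So all $L$ levels are executed unless the active set becomes null.

**Step 5: Conclusion.** By Step 2, almost every point outside $H_1\cup\dots\cup H_L$ is either labeled correctly by level $L$ or lies in $Z(\tau)$. Later levels do not change assigned labels. These points contribute at most $c_3\tau^{1+\beta}$ to the excess risk.

For any other point $x$, take the first $l$ with $x\in H_l$. Then $|\eta(x)|\le t_{l-1}$, by Step 2 at level $l-1$ (or trivially if $l=1$). By (4) and (5), the points with a given first level $l$ contribute at most
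$$t_{l-1}\mu(H_l)\le C\xi t_l^\beta .$$
Moreover, $H_l\neq\emptyset$ requires $1\le\varepsilon_lN_l$, and hence $t_l^{1+\rho}\le768DC_1L^\kappa\xi$. The sum over levels is therefore at most
$$CL\xi\,(L^\kappa\xi)^{\beta/(1+\rho)}\le C(L^{1+\kappa}\xi)^\nu .$$
Under the two additional conditions of the theorem, with $C_0>768DC_1$, every $H_l$ with $l\le L$ is empty and $\mu(Z(\tau))=0$. The excess risk is then zero. ∎

#### A.1.2 Proofs of the technical lemmas

**Proof of Lemma 1.** Let $\pi_1,\dots,\pi_p$, with $p\le D$, be a basis of the polynomials of degree at most $q$ restricted to $B$. The function $V(y_1,\dots,y_p)=\det(\pi_i(y_{i'}))$ is bounded on $B^p$ and is not identically zero. Choose nodes at which $|V|$ is at least half of its supremum. Define $\ell_y(x)$ by replacing the node $y$ with $x$ in $V$, and dividing by the value of $V$ at the nodes. Then $|\ell_y|\le2$ on $B$, and Cramer's rule gives the interpolation identity. ∎

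**Proof of Lemma 2.** For $\mathcal P$, the bound is the total number of cells. Consider $\mathcal P^*$. Assumptions 1 and 3 give the following fact.

$(\ast)$ At most $c_3u^\beta/(c_1r^d)$ dyadic cells of side $r$ meet $\mathcal X$ and have $|\eta|\le u$ throughout.

On a cell of side $h$ that meets $Z(h^\alpha)$, we have $|\eta|\le Ch^{\alpha\wedge1}$. So the number of such cells is at most
$$Ch^{(\alpha\wedge1)\beta-d}.\tag{6}$$
This proves the lemma unless $\alpha>1$ and $0<\beta<1$. Assume that case, so that $\gamma=\min(\alpha\beta,1)$, and write $k=k_\alpha$.

*Types.* Put $u_p(x)=\max_{|s|=p}|\partial^s\eta(x)|$ for $1\le p\le k$, and $u_\alpha(x)=1$. Let $p(x,r)$ be the largest maximizer of $u_p(x)r^p$ over $p\in\{1,\dots,k,\alpha\}$. It is nondecreasing in $r$.

The *type* of $x$ consists of the sequence $p(x,r)$ for $r=1,\frac12,\dots,h$, together with a multi-index attaining $u_p(x)$ for each $p\le k$. By monotonicity there are at most $C(j+1)^k$ types.

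Fix a type. Let $E$ be the set of points of $Z(h^\alpha)$ of that type, and let $N(r)$ count the dyadic cells of side $r$ that meet $E$. It suffices to show that $N(h)\le Ch^{\gamma-d}$. The scales $1,\frac12,\dots,h$ split into at most $k+1$ consecutive blocks on which $p(x,r)$ is constant.

*The block with $p=\alpha$.* If present, this block comes first. Let $r_0$ be its smallest scale. For $x\in E$ we have $|\eta(x)|\le r_0^\alpha$, and $u_p(x)r_0^p\le r_0^\alpha$ for all $p$. By Taylor's formula, $|\eta|\le Cr_0^\alpha$ on the cell of side $r_0$ containing $x$. So $(\ast)$ gives
$$N(r_0)\le Cr_0^{\alpha\beta-d}.\tag{7}$$
If the block is absent, (7) holds with $r_0=1$.

*A block with $p\le k$.* Let $r\ge r'$ be its largest and smallest scales. We claim that
$$N(r')\le C(r/r')^{d-1}N(r).\tag{8}$$
Write the chosen multi-index of order $p$ as $s+e_i$, and put $g=\partial^s\eta$. At every $x\in E$,
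$$|\partial_ig(x)|=u_p(x)>0,\qquad\max_{i'}|\partial_{i'}g(x)|\le u_p(x),\qquad|g(x)|\le r'u_p(x).$$
For $p\ge2$, the last inequality compares orders $p-1$ and $p$ at scale $r'$. For $p=1$, it follows from $|\eta(x)|\le(r')^\alpha\le r'u_1(x)$.

Take $x,y\in E$, ordered so that $u_p(y)\le u_p(x)=:u$, and suppose that $|x-y|\le c_0r$. For orders $p'>p$, including $p'=\alpha$, we have $u_{p'}(x)\le ur^{p-p'}$ and $p'-p\ge\alpha-k$. Taylor's formula gives
$$|g(y)-g(x)-\nabla g(x)\cdot(y-x)|\le C\sum_{p'>p}u_{p'}(x)|x-y|^{p'-p+1}\le Cc_0^{\alpha-k}\,u\,|x-y|.$$
Fix a small power of two $c_0$ for which the right side is at most $u|x-y|/2$. If the coordinates of $x$ and $y$ other than the $i$-th differ by at most $r'$, we obtain
$$|x_i-y_i|\le(d+1)r'+|x-y|/2,$$
and hence $|x-y|\le2(d+1)r'$.

If $r'>c_0r$, then (8) is trivial. Otherwise, cut each cell of side $r$ into $(r/r')^{d-1}$ columns in direction $i$, and cut each column into $1/c_0$ pieces of length $c_0r$. Within a piece, $E$ has diameter at most $2(d+1)r'$, so it meets a bounded number of cells of side $r'$. This proves (8).

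Passing from one block to the next halves the scale, which multiplies $N$ by at most $2^d$. Combining (7) and (8), and using $h\le r_0\le1$, gives
$$N(h)\le Cr_0^{\alpha\beta-1}h^{1-d}\le Ch^{\min(\alpha\beta,1)-d}.\qquad∎$$

### A.2 Proof of Proposition 1 and of the upper bounds

#### A.2.1 Proof of Proposition 1

Write $\psi(f)=\mathcal E(f)^{1/(1+\beta)}$. For any classifiers $f,g$ and any $\theta\ge0$,
$$\mathcal E(g)-\mathcal E(f)\le\theta\,\mu(f\ne g)\quad\Longrightarrow\quad\psi(g)\le\psi(f)+(c_3+2)\theta.\tag{9}$$
To see this, assume that $t:=\psi(g)>\psi(f)$. Wherever $f\ne g$ and $\eta\neq0$, one of the two classifiers is wrong. Hence
$$\mu(f\ne g)\le c_3t^\beta+\frac{\mathcal E(f)+\mathcal E(g)}t\le(c_3+2)t^\beta .$$
Also $\mathcal E(g)-\mathcal E(f)\ge t^\beta(t-\psi(f))$, and (9) follows.

Consider comparison $i$, with current classifier $f$. Given the past, the clean version of $S_i$ averages independent signs with mean
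$$\Gamma_i=\frac{\mathcal E(f)-\mathcal E(f_i)}{\mu(f\ne f_i)}.$$
By Hoeffding's inequality, it is within $\theta_i$ of $\Gamma_i$ except with probability $w_i\delta/2$. Work on the event that this holds in all comparisons. If $F_i$ labels are flipped in comparison $i$, then $|S_i-\Gamma_i|\le\theta_i+2F_i/m_i$. Therefore
$$f_i\text{ accepted}\ \Rightarrow\ \Gamma_i>-\frac{2F_i}{m_i},\qquad f_i\text{ rejected}\ \Rightarrow\ \Gamma_i\le2\theta_i+\frac{2F_i}{m_i}.\tag{10}$$
By (9) and (10), the classifier held after index $i$ satisfies
$$\psi(f)\le\psi(f_i)+(c_3+2)(2\theta_i+2F_i/m_i).$$
This is also true if the comparison is skipped. Each later index $i'<i$ increases $\psi(f)$ by at most $(c_3+2)\,2F_{i'}/m_{i'}$. Since $m_{i'}\ge m_i$ and there are at most $\zeta n$ flips in total, the first claim follows.

Now let $\mathcal E(f_i)=0$ and $R_i<\Delta_0$. Either $f=f_i$ almost everywhere, or $\Gamma_i\ge\Delta_0$ and $f_i$ is accepted by (10). While the current classifier has zero excess risk, every later comparison has $\Gamma_{i'}\le-\Delta_0$. Its challenger is then rejected, again by (10). ∎

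#### A.2.2 Proof of Theorem 1 and of the upper bounds in Theorem 3

**Step 1: A good index.** Fix $L\ge1$ and $\tau=2^{-L}$. Let $p$ be the least integer with $q_02^{-p}\le\min\{\alpha/2,\alpha^2/(2L)\}$. Let $a$ be the largest multiple of $q_02^{-p}$ not exceeding $\alpha$. Then $0\le1/a-1/\alpha\le1/L$.

The number $a/q_0$ is among $v_0,\dots,v_{2^p-1}$. So $(q_0,a)=(q_i,a_i)$ for some $i\le2^{q_0+p}\le CL$. Suppose that, for a large constant $C_3$,
$$n\ge C_3L^{3+\kappa}\tau^{-(2+\rho)}\log\frac1{\tau\delta}\qquad\text{and}\qquad C_3L^3\zeta\le\tau.\tag{11}$$
Then $m_i\ge cnL^{-3/2}$. With $F=\zeta n$ we get $\xi\le CL^3\zeta$, so (2) holds for run $i$. Also,
$$R_i\le C\sqrt{L^{3/2}\log(2L/\delta)/n}+CL^{3/2}\zeta\le\tau .$$
Apply Theorem 4 conditionally on the history before run $i$, and combine it with Proposition 1. With probability at least $1-\delta$,
$$\mathcal E(\hat f_n)\le C\tau^{1+\beta}+C(L^{4+\kappa}\zeta)^\nu.\tag{12}$$

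**Step 2: Choice of $L$.** Put
$$\tau_n=\Big(\frac{\log^{3+\kappa}(n)\log(n/\delta)}n\Big)^{\frac1{2+\rho}},\qquad\tau_\zeta=\Big(\zeta\log^{4+\kappa}\frac e\zeta\Big)^{\frac\nu{1+\beta}}.$$
Let $\tau$ be the smallest power of two that is at least $C_4\max(\tau_n,\tau_\zeta)$, for a large constant $C_4$. If $\tau\ge1$, the first claim is trivial because $\mathcal E\le1$.

Otherwise, we have $\tau_n\ge1/n$ and, since $\nu\le1+\beta$, also $\tau_\zeta\ge\zeta\log^{4+\kappa}(e/\zeta)$. Hence $L\le\log_2\min(n,1/\zeta)$, and (11) holds for large $C_4$. The right side of (12) is at most $C(\tau_n^{1+\beta}+\tau_\zeta^{1+\beta})$, which is the first claim.

For exact recovery, let $\tau$ be the largest power of two strictly below $\Delta_0$. The stated conditions imply (11) and $L^\kappa\xi\le\tau^{1+\rho}/C_0$. Theorem 4 gives $\mathcal E(f_i)=0$. Since $R_i\le\tau<\Delta_0$, Proposition 1 gives $\mathcal E(\hat f_n)=0$. ∎

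### A.3 Proof of Theorem 2 and of the lower bounds in Theorem 3

We use a hypercube of bumps. The flat background follows Audibert and Tsybakov (2007) and Minsker (2012), and the sloped background follows LCK. The marginals are chosen to cover the whole range of $\beta$.

**Step 1: The marginal.** Let $t>0$ be small, and put $J_1=\lfloor\log_2(1/t)/\alpha\rfloor$. We define a tree of dyadic cells of depths $0,\dots,J$, all touching the face $x_d=0$. We also define points $z_1,\dots,z_K$ and a function $\eta_0$.

*Flat case: $\mathcal P$, or $\mathcal P^*$ with $\gamma=\alpha\beta$.* Take $J=1$ for $\mathcal P$, and $J=\lfloor\beta\log_2(1/t)/d\rfloor$ for $\mathcal P^*$. In both cases $J\le J_1$. The tree consists of the cells containing the origin. The $z_k$ are the lower corners of the $K=2^{d(J_1-J)}$ cells of $G_{J_1}$ inside its leaf. Put $\eta_0(x)=\frac12(x_d-2^{-J})_+^\alpha$.

*Sloped case: $\mathcal P^*$ with $\gamma<\alpha\beta$.* Here $\alpha>1$ and $\gamma=\max(1,\beta)\in[1,d]$. Take $J=\lfloor\log_2(1/t)\rfloor\ge J_1$, and let
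$$n_j=2^{\lfloor(j\wedge J_1)(d-\gamma)\rfloor}.$$
The ratio $n_{j+1}/n_j$ is an integer no larger than $2^{d-1}$. Each tree cell of depth $j<J$ keeps that many of its children on the face, always including the child with the same lower corner. The $z_k$ are the lower corners of the $K=n_J$ leaves. Put $\eta_0(x)=x_d/2$.

In both cases $K\asymp t^{-\rho}$ and $\eta_0(z_k)=0$. The $z_k$ are distinct points of $2^{-J_1}\mathbb Z^d$, so they are at least $t^{1/\alpha}$ apart.

Give each $z_k$ mass $t^\beta/K$. In every tree cell of depth $j<J$, place an *auxiliary* atom of mass $2^{-jd}$ at a point with $x_d=\frac342^{-j}$. The total mass lies between $2^{-d}$ and $3$. Normalize it to obtain $\mu$. Each $z_k$ then has the same mass $\omega\asymp t^{\beta+\rho}$.

**Step 2: Strong density, for $\mathcal P^*$.** We check this before normalization. Let $Q\in G_j$ have positive mass.

- If $Q$ contains an auxiliary atom of depth at most $j$, its mass is at least $2^{-jd}$.
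- If $Q$ contains a deeper auxiliary atom, or if $j<J$ and $Q$ contains some $z_k$, then $Q$ is a tree cell and has its own auxiliary atom.
- Otherwise $j\ge J$ and $Q$ contains some $z_k$. In the flat case it contains at least $K2^{-d(j-J)}$ of these points, so its mass is at least $t^\beta2^{dJ}2^{-jd}\ge c2^{-jd}$. In the sloped case, $K\le2^{J(d-\gamma)}$ and $\gamma\ge\beta$ give $t^\beta/K\ge c2^{-Jd}\ge c2^{-jd}$.

**Step 3: The regression functions.** In the flat case, the auxiliary atom of depth $j$ has mass at most $C2^{-jd}$, and $\eta_0\asymp2^{-j\alpha}$ there. In the sloped case, the auxiliary atoms of depth $j$ have total mass at most $C2^{-j\gamma}$, and $\eta_0\asymp2^{-j}$ there. In both cases $\eta_0\ge2bt$ at all auxiliary atoms, for some constant $b\in(0,1/2]$.

Summing a geometric series shows that the auxiliary atoms with $\eta_0\le u$ have total mass at most $Cu^\beta$. For $\mathcal P^*$ this uses $d\ge\alpha\beta$ in the flat case and $\gamma\ge\beta$ in the sloped case. For $\mathcal P$ there is only one auxiliary atom, at which $\eta_0$ is a positive constant.

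Fix a smooth $\phi:\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$, with $\phi(0)=1$. For $\sigma\in\{-1,1\}^K$ put
$$\eta_\sigma(x)=\eta_0(x)+bt\sum_{k=1}^K\sigma_k\,\phi\Big(\frac{x-z_k}{t^{1/\alpha}}\Big).$$
The bumps have disjoint supports $B_k$, and $|\eta_\sigma|\le3/4$ for small $t$. The derivatives of order $p\le k_\alpha+1$ of the perturbation are bounded by $Ct^{1-p/\alpha}$. Hence Assumption 2 holds with a constant independent of $t$.

We have $\eta_\sigma(z_k)=\sigma_kbt$, and $\eta_\sigma\ge\eta_0/2\ge bt$ at auxiliary atoms. So $\mu(|\eta_\sigma|\le u)$ is zero for $u<bt$, and is at most $K\omega+Cu^\beta\le C'u^\beta$ otherwise. Thus every $(\mu,\eta_\sigma)$ belongs to the class, for any $\Delta_0\le bt$. Each misclassified $z_k$ costs $bt\omega$.

**Step 4: Too few labels.** Suppose that $n\le K/(6t^2)$ and that nothing is flipped. We apply Assouad's argument. Let $T_k$ count the requests in $B_k$, and let $\sigma^k$ be $\sigma$ with its $k$-th sign reversed.

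Two random signs with means $u$ and $v$ have Kullback–Leibler divergence at most $(u-v)^2/(1-v^2)$. By the chain rule, the laws of the two runs satisfy
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^k})\le3t^2\,\mathbb E_\sigma T_k.$$
Since $\sum_kT_k\le n$, Pinsker's and Jensen's inequalities bound their total variation distance, averaged over $k$ and $\sigma$, by $\sqrt{3t^2n/(2K)}\le1/2$.

So for some $\sigma$, the expected fraction of misclassified $z_k$ is at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/7$. On that event, $\mathcal E(\hat f_n)\ge bt\omega K/8\ge ct^{1+\beta}$.

**Step 5: Too many flips.** We use the following coupling.

**Lemma 3.** Let $\eta'\le\eta<1$ be two regression functions, with the same marginal, and let $\zeta>0$. Suppose that the requests $x_i$ of an uncorrupted run on $\eta$ satisfy $\mathbb E\sum_i(\eta-\eta')(x_i)\le\zeta n$. Then there are a $\zeta$-adversary for $\eta'$ and a coupling under which the two runs return the same classifier with probability at least $1/2$.

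*Proof.* Under $\eta'$, flip a clean label $-1$ at $x$ with probability $(\eta(x)-\eta'(x))/(1-\eta'(x))$. With no limit on flips, the observed run has exactly the law of the clean run on $\eta$. The expected number of flips is $\frac12\mathbb E\sum_i(\eta-\eta')(x_i)\le\zeta n/2$. Let the adversary follow this rule until a further flip would exceed its budget. By Markov's inequality, it is interrupted with probability at most $1/2$. ∎

Suppose that $\zeta\ge t/K$. Let $\sigma=(1,\dots,1)$, and choose $k$ with $\mathbb E_\sigma T_k\le n/K$. Lemma 3 applies to $\eta_\sigma$ and $\eta_{\sigma^k}$, whose difference is at most $t\mathbf 1_{B_k}$. When the two runs return the same classifier, it is wrong at $z_k$ for one of the two problems. So in one of the two scenarios, with probability at least $1/4$,
$$\mathcal E(\hat f_n)\ge bt\omega\ge ct^{1+\beta+\rho}.$$

**Step 6: Conclusion.** Take $t=c'n^{-1/(2+\rho)}$ in Step 4 and, if $\zeta>0$, take $t=c'\zeta^{1/(1+\rho)}$ in Step 5, with $c'$ small. The larger of the two bounds gives the first claim, because $(1+\beta+\rho)/(1+\rho)=\nu$. Taking $t=\Delta_0/b$ gives the second claim. ∎

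### A.4 Proof of Propositions 2 and 3

**Proposition 2, upper bound.** Put $\Lambda=\lceil\log_2n\rceil$ and $m=\lfloor n/(2\Lambda^7)\rfloor$. We may assume that $n$ exceeds a large constant. Start from $A_0=\mathcal X$, and apply the labeling rule of Algorithm 2 for $\Lambda$ levels, or until the active set is empty. At level $l$, obtain $\hat\eta_l$ by the following minimum-distance selection.

1. For each $j\in\{1,\dots,\Lambda^2\}$ and $q\in\{1,\dots,\Lambda\}$, divide $m$ requests evenly, rounding down, among the nodes of the cells of $G_j$ that meet $A_{l-1}$. Interpolate on each cell. If there are more than $m$ nodes, use the zero function.
2. For each pair of these $\Lambda^3$ estimates, choose a test point of $A_{l-1}$ where their absolute difference is at least half of its supremum over $A_{l-1}$. Average $m$ labels there.
3. Let $\hat\eta_l$ be the estimate whose largest deviation from the test averages is smallest.

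This uses at most $\Lambda(\Lambda^3+\Lambda^6)m\le n$ labels. For a large constant $C$, put
$$\tau=C\big(\Lambda^{7+\kappa}\log(n/\delta)/n\big)^{1/(2+\rho)}+C\big(\Lambda^{7+\kappa}\zeta\big)^{1/(1+\rho)}.$$
At most $n$ averages are formed. So with probability at least $1-\delta$, every clean average, of $r$ labels say, is within $\sqrt{2\log(2n/\delta)/r}$ of its mean. Flips move it by at most a further $2\zeta n/r$. Work on this event.

Suppose that $t_l\ge\tau$ and $A_{l-1}\subset Z(t_{l-1})$. Consider the estimate $g$ with $q=q_0$ and $j=q_0+\lceil(l+4)/\alpha\rceil$. By Lemma 2, each of its nodes receives at least $cnt_l^\rho/\Lambda^{7+\kappa}$ requests. By the choice of $\tau$, its reported node averages and all test averages are accurate to $t_l/(128D)$, where $D=(q_0+1)^d$. Its bias is at most $t_l/64$, as in Step 2 of Section A.1.1. Hence $|g-\eta|\le t_l/32$ on $A_{l-1}$.

It follows that $g$, and therefore $\hat\eta_l$, is within $t_l/16$ of every test average. The two differ by at most $t_l/8$ at their test point, and so by at most $t_l/4$ on $A_{l-1}$. Thus $|\hat\eta_l-\eta|\le t_l/2$ there. All new labels are correct, and $A_l\subset Z(t_l)$.

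By induction, errors on $\mathcal X$ occur only in $Z(2\tau)$, so $\mathcal E(\hat f_n)\le c_3(2\tau)^{1+\beta}$. For $\mathcal P$, the same proof works with $[0,1]^d$ in place of $\mathcal X$.

**Proposition 2, lower bound.** The term in $n$ comes from Step 4 of Section A.3. In Step 5, after choosing $k$, add mass $t^\beta$ at $z_k$ and renormalize. The assumptions still hold with adjusted constants. The set $\mathcal X$ is unchanged, so a blind strategy behaves exactly as before. An error at $z_k$ now costs at least $bt^{1+\beta}/2$, where $t\asymp\zeta^{1/(1+\rho)}$. ∎

**Proposition 3.** Assume $\zeta>0$, and use the flat construction of Section A.3. Its membership in $\mathcal P^*$ and the relation $K\omega\asymp t^\beta$ require only $\alpha\beta\le d$. Let $\eta$ and $\eta'$ have all signs positive and all signs negative, respectively.

The bumps lie in $\{x_d<2^{-J}\}$, which contains no auxiliary atom. A passive sample therefore satisfies
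$$\mathbb E\sum_i(\eta-\eta')(x_i)\le2btK\omega n.$$
This is at most $\zeta n$ for $t=c'\zeta^{1/(1+\beta)}$ with $c'$ small, so Lemma 3 applies. The excess risks of any classifier under $\eta$ and $\eta'$ sum to at least $btK\omega\asymp\zeta$. In one of the two scenarios, therefore, $\mathcal E(\hat f_n)\ge c\zeta$ with probability at least $1/4$. ∎
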